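# Optimal Simulation Budget for Closing the Optimality Gap in Two-Stage Optimization via Simulation with Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the response of a two-stage stochastic program is available only through simulation, the sample average approximation leaves one black-box second-stage problem per scenario. In this paper, we determine how many simulation runs it takes to solve all $N$ of them. We assume finite decision sets, noise-free runs, a unique first-stage optimum, and $d$-dimensional scenarios with a density bounded above and below on a box. The response has a known norm bound in the reproducing kernel Hilbert space of the Gaussian correlation function. We show that a kriging procedure returns exactly optimal first- and second-stage decisions for the sampled problem with $O((\log N)^{d-1})$ expected runs when $d\ge2$, and $O(\log\log N)$ when $d=1$. The constants depend on the response. Then, we prove that these orders cannot be improved, even by randomized procedures that tolerate a polynomially small average optimality gap. The lower bound also holds for Gaussian process sample paths whose optimal recourse depends on the scenario. For $d\ge2$, it rests on a hard switching surface built from a Hénon-type recurrence, and on an argument that transfers its difficulty to typical surfaces.

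## 1 Introduction

Capacity and procurement decisions are usually fixed before demand is known, while schedules can be adjusted afterwards. Such problems lead to the two-stage stochastic program

$$\min_{x\in\mathcal X}\ G(x)\equiv c_0(x)+\mathrm E_\xi\Big[\min_{y\in\mathcal Y(x)}q_x(y,\xi)\Big],\tag{1}$$

where $x$ is the first-stage decision, $\xi\in\mathbb R^d$ is the scenario and $y$ is the recourse decision. In *two-stage optimization via simulation (OvS)*, each value of $q_x$ costs one expensive simulation run.

Xie, Yi and Zheng [1] studied (1) with finite decision sets. They draw $N$ scenarios and let the resulting second-stage problems share one kriging metamodel with Gaussian correlation, and they give an almost sure convergence result. Their argument for a vanishing second-stage optimality gap is that every $y$ is eventually simulated in every scenario, which takes $N|\mathcal Y(x)|$ runs. It leaves open how much the shared metamodel can save.

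*In this paper, we find the order of the budget needed to close this gap.* Define

$$\ell_d(t)=(\log t)^{d-1}\quad(d\ge2),\qquad \ell_1(t)=\log\log t .$$

For a tolerance $\alpha\ge0$ on the gap, let $\Lambda=\min\{N,1/\alpha\}$. Under the assumptions of Section 3 (finite decision sets, noise-free runs, scenarios with a density on a box, and Gaussian correlation), our contributions are as follows.

- For every fixed response with a known norm bound and a unique first-stage optimum, $O(\ell_d(\Lambda))$ expected runs suffice to find the first-stage optimum of the sampled problem and to bring all $N$ gaps down to at most $\alpha$. With $\alpha=0$, all decisions are exact (Theorem 1).
- Suppose the response is a Gaussian process (GP) sample path and the optimal recourse depends on the scenario. Then every procedure needs order $\ell_d(\Lambda)$ runs, in probability, even to bring the *average* gap down to $\alpha$ (Theorem 2).
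- No procedure improves the order in Theorem 1 on all responses of its class (Theorem 3). In particular, a tolerance of $N^{-1/2}$, which matches the sampling error, costs the same order as exact optimality.

Section 2 reviews related studies, and Section 3 states the problem. Section 4 presents the procedure and the two bounds. Section 5 constructs the example behind the lower bound, and Section 6 concludes. All proofs are in the appendix.

## 2 Background

The sample average approximation (SAA) is the standard way to handle the expectation in (1) [2]. For a black-box response, Buckingham et al. [3] followed [1] with a knowledge-gradient method and proved its consistency under a GP prior. Neither study gives a rate or a lower bound. Ginsbourger et al. [4] developed related kriging methods for optimizers that depend on a parameter.

With finitely many recourse decisions, the second-stage problem is close to active classification and level set estimation. Simulating only where the decision is uncertain is a familiar idea there [5, 6, 7], and our procedure uses it. Bachoc et al. [8] obtained polynomial complexity bounds for level sets of Hölder and gradient-Hölder functions.

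For Gaussian correlation and noise-free runs, Iwazaki [9] bounded the kriging standard deviation along any sequence of design points. His bound leads to $O((\log(1/\alpha))^{d+1})$ runs for accuracy $\alpha$. Approximating the whole response on a grid takes $O((\log(1/\alpha)/\log\log(1/\alpha))^{d})$ runs [10, Chapter 11]. Our upper bound is smaller than both. We are not aware of an earlier matching lower bound for $d\ge2$. For $d=1$, our result parallels the classical fact that two is the best order of convergence for derivative-free root finding [11].

Several tools come from other areas. Lemma 1 is a form of the determinant argument of DeVore et al. [12]. The functions in Section 5 come from the classical parametrization of a basin of attraction of a polynomial automorphism; see Rosay and Rudin [13]. Coman and Poletsky [14] studied the related question of how small a polynomial can be on a transcendental curve. Our transfer from one surface to typical surfaces is in the spirit of the dimension-free estimates of Nazarov et al. [15], and we prove the version that we need.

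## 3 Problem Description

Let $\xi_1,\dots,\xi_N$ be i.i.d. scenarios, used for all $x$. The SAA objective is

$$\bar G(x)=c_0(x)+\frac1N\sum_{j=1}^N\min_{y\in\mathcal Y(x)}q_x(y,\xi_j).$$

A *procedure* sees the scenarios, sequentially selects points $(x,y,\xi)$ and observes $q_x(y,\xi)$ without noise. It may randomize, and it may simulate at any $\xi\in\mathbb R^d$. After a possibly random number $C$ of runs, it returns $\widehat x$ and $\widehat y_1,\dots,\widehat y_N$. Its second-stage optimality gaps are

$$\delta_j=q_{\widehat x}(\widehat y_j,\xi_j)-\min_y q_{\widehat x}(y,\xi_j),\qquad \bar\delta=\frac1N\sum_{j=1}^N\delta_j .$$

After rescaling the coordinates of $\xi$, the product-form Gaussian correlation function of [1] becomes

$$R_x\big((y,\xi),(y',\xi')\big)=\rho_x(y,y')K(\xi,\xi'),\qquad K(\xi,\xi')=e^{-|\xi-\xi'|^2/2}.$$

Here $\rho_x$ is a positive definite matrix with unit diagonal. Let $\mathcal H_x$ and $H$ be the reproducing kernel Hilbert spaces (RKHS) of $R_x$ and $K$, and write $K_\xi=K(\xi,\cdot)$.

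The members of $H$ are the functions $h(\xi)=e^{-\xi\cdot\xi/2}g(\xi)$, where $g(\xi)=\sum_m g_m\xi^m$ has real coefficients and

$$\|h\|_H^2=\sum_m m!\,g_m^2=\pi^{-d}\int_{\mathbb C^d}|g(z)|^2e^{-|z|^2}dz<\infty;\tag{2}$$

see [16]. Thus they are entire, and the unit ball of $H$ is uniformly bounded on compact subsets of $\mathbb C^d$. Likewise, a centered GP with covariance $K$ can be written as $e^{-|\xi|^2/2}g(\xi)$ with

$$g(\xi)=\sum_m\zeta_m\frac{\xi^m}{\sqrt{m!}},\qquad \zeta_m\ \text{i.i.d. standard normal}.\tag{3}$$

We use the following assumptions.

1. The sets $\mathcal X$ and $\mathcal Y(x)$ are finite, $|\mathcal Y(x)|\ge2$, and $c_0$ and $R_x$ are known.
2. The scenario takes values in a compact box $\Xi$ with nonempty interior. Its density on $\Xi$ lies between two positive constants.
3. We have $\|q_x\|_{\mathcal H_x}\le M$ for all $x$, with $M>0$ known, and $G$ has a unique minimizer.

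Let $\mathcal Q$ be the class of responses satisfying Assumption 3. Finiteness, uniqueness and the existence of a norm bound are also assumed in [1]. We add Assumption 2 and the knowledge of $M$ and $R_x$.

Two observations guide the analysis.

**Observation (1):** Choosing the recourse requires high accuracy only near the *switching surfaces*, where two decisions tie. These have dimension at most $d-1$.

**Observation (2):** A flat switching surface is unusually easy. On a bounded piece of a hyperplane with $d\ge2$, $n$ runs reduce the kriging uncertainty to $\exp(-cn^{1/(d-1)}\log n)$ [10, Chapter 11]. A lower bound based on such a surface would lose a power of $\log\log N$.

## 4 Metamodel-Assisted Two-Stage Optimization with Optimal Budget

Throughout, $A$ and $c$ denote positive constants that may change from line to line. They never depend on $N$, $\alpha$ or the procedure.

### 4.1 Local Metamodel

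For a finite set $P\subset\mathbb R^d$, define the kriging standard deviation

$$s_P(\xi)=\operatorname{dist}\big(K_\xi,\ \operatorname{span}\{K_p:p\in P\}\big).$$

It is at most $1$, vanishes on $P$, and decreases as $P$ grows. It is $1$-Lipschitz because $\|K_\xi-K_{\xi'}\|_H\le|\xi-\xi'|$.

Suppose all $y\in\mathcal Y(x)$ have been simulated at every point of $P$. Let $\widehat q_x(y,\cdot)$ be the orthogonal projection of $q_x(y,\cdot)$ onto the span above, which is the simple kriging predictor. Under Assumption 3 we have $\|q_x(y,\cdot)\|_H\le M$, so

$$|q_x(y,\xi)-\widehat q_x(y,\xi)|\le M s_P(\xi).\tag{4}$$

Both of our bounds use the following inequality.

**Lemma 1.** *Let $p_1,\dots,p_n\in\mathbb R^d$, and let $V\subset H$ be a subspace with $\dim V\le n/2$. Then*

$$\det[K(p_i,p_j)]\le\big(2\max_i\operatorname{dist}(K_{p_i},V)\big)^n .$$

### 4.2 The Optimization Procedure

The *margin* of a list of numbers is its second smallest entry minus its smallest entry, or $+\infty$ if there is only one entry. Let $\widehat G$ be $\bar G$ with $q$ replaced by $\widehat q$. The predictors are updated whenever $P$ grows.

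> **Algorithm 1.**
>
> **Step (1): Initialization.** Set $P=\{\xi_1\}$ and simulate all $(x,y)$ at $\xi_1$. At each $x$, keep one decision from each group with equal outputs.
>
> **Step (2): First stage.** While the margin of $(\widehat G(x))_x$ is less than $2M\max_j s_P(\xi_j)$, add a scenario attaining this maximum to $P$ and simulate all $(x,y)$ there. Then let $\widehat x$ minimize $\widehat G$.
>
> **Step (3): Second stage.** For $j=1,\dots,N$, let $\widehat\gamma_j$ be the margin of $(\widehat q_{\widehat x}(y,\xi_j))_y$.
>
> (a) If $2Ms_P(\xi_j)\le\widehat\gamma_j+\alpha$, let $\widehat y_j$ be the predicted minimizer.
>
> (b) Otherwise, simulate all $y$ at $(\widehat x,\xi_j)$, add $\xi_j$ to $P$, and let $\widehat y_j$ be the observed minimizer.

### 4.3 Budget of the Procedure

Lemma 2 makes Observation (1) quantitative. It needs no regularity of the switching surfaces, which may be singular or may intersect.

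**Lemma 2.** *Suppose Assumption 2 holds, and let $f\not\equiv0$ be entire on $\mathbb C^d$. There are $A$ and $r\ge1$ with the following properties.*

*(a) For each integer $k\ge1$, there is a subspace $V_k\subset H$ with $\dim V_k\le Ak^{d-1}$ and $\operatorname{dist}(K_\xi,V_k)\le A(|f(\xi)|^5+2^{-k})$ for all $\xi\in\Xi$.*

*(b) $\Pr\{|f(\xi_1)|\le t\}\le At^{1/r}$ for all $t>0$.*

Step (3) simulates only where the uncertainty is large relative to the true margin. Lemma 3 limits how often this can happen.

**Lemma 3.** *Let $f$ be as in Lemma 2 and let $B>0$. Suppose that points $p_t\in\Xi$ and numbers $s_t$ satisfy*

$$|f(p_t)|/B\le s_t\le s_{\{p_1,\dots,p_{t-1}\}}(p_t).$$

*For $0<\varepsilon\le1/16$, at most $A\ell_d(1/\varepsilon)$ indices have $s_t>\varepsilon$. The constant $A$ depends only on $f$, $B$ and $\Xi$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold. With probability one, Algorithm 1 returns a minimizer $\widehat x$ of $\bar G$ and decisions with $\delta_j\le\alpha$ for all $j$. For each $q\in\mathcal Q$, there is a constant $A_q$ such that*

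$$\mathrm E[C]\le A_q\,\ell_d(\Lambda)$$

*for all $N$ and $\alpha\ge0$ with $\Lambda\ge16$.*

### 4.4 A Matching Lower Bound

We now let the $q_x$ be independent centered GPs with covariances $R_x$, independent of the scenarios. Let $\mathcal E_x$ be the event that no single $y\in\mathcal Y(x)$ is optimal for all $\xi\in\Xi$. Outside this event, the recourse need not react to the scenario.

To localize a switching surface, write $z=(z_0,\dots,z_{d-1})$ and $\|z\|=\max_i|z_i|$. A *chart* is an invertible affine map $T$ of $\mathbb R^d$ with rational coefficients, together with a rational $a>0$. Extend $T$ to $\mathbb C^d$. For entire $g$, define

$$\|g\|_*=a^{-1}\sup_{z\in\mathbb C^d,\ \|z\|\le1}|g(Tz)|,$$

and define the affine function $\lambda$ by $\lambda(Tz)=az_0$. We say that $g$ *fits* the chart if $\|g-\lambda\|_*<1/10$.

A *patch* at $x$ is a pair $y\ne y'$ together with a chart such that $T([-1,1]^d)$ lies in the interior of $\Xi$. Put

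$$\sigma^2=2-2\rho_x(y,y'),\qquad g(\xi)=\sigma^{-1}e^{\xi\cdot\xi/2}\big(q_x(y,\xi)-q_x(y',\xi)\big).$$

This $g$ has the law (3). The patch is *active* if $g$ fits the chart and every other decision costs strictly more than both $y$ and $y'$ throughout $T([-1,1]^d)$.

Let $\Gamma$ be the zero set of $g$ in $T([-1/2,1/2]^d)$. If $g$ fits, Rouché's theorem shows that $z_0\mapsto g(Tz)$ has exactly one zero in the unit disc for each $(z_1,\dots,z_{d-1})\in[-1,1]^{d-1}$. This zero is simple and real, and has modulus below $1/10$. In particular, $\nabla g\neq0$ on $\Gamma$.

**Lemma 4.** *Almost surely on $\mathcal E_x$, one of the countably many patches at $x$ is active.*

The main step is to show that no design removes the uncertainty on $\Gamma$ too quickly.

**Lemma 5.** *Fix a patch and $\eta>0$. There is $A$ such that the following holds for every $n\ge1$ and every procedure that sequentially selects a set $P$ of $n$ distinct points, observing $q_x(\cdot,p)$ at each. Outside an event of probability at most $\eta$, if the patch is active, then there is $\tau\in\Gamma$, measurable in $(q_x,P)$, with*

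$$s_P(\tau)\ge\begin{cases}\exp(-An^{1/(d-1)}),&d\ge2,\\ \exp(-A2^n),&d=1.\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1–2 hold and the $q_x$ are the GPs above. For every $\eta>0$, there are $c>0$ and $\Lambda_0$ such that, whenever $\Lambda\ge\Lambda_0$, every procedure satisfies*

$$\Pr\{C\le c\,\ell_d(\Lambda),\ \ \bar\delta\le\alpha,\ \ \mathcal E_{\widehat x}\}\le\eta .$$

GP sample paths do not lie in the RKHS. A change of scale nevertheless carries the bound to the class of Theorem 1. Let $\mathcal Q_0$ be the set of $q\in\mathcal Q$ for which $\mathcal E_x$ holds at every $x$.

**Theorem 3.** *Suppose Assumptions 1–2 hold. There is a Gaussian measure $\mu$ on $\bigoplus_x\mathcal H_x$ with $\mu(\mathcal Q_0)>0$ and the following property. Let $0\le\alpha_N\to0$ and $\Lambda_N=\min\{N,1/\alpha_N\}$. For any sequence of procedures, the set of $q\in\mathcal Q_0$ for which both*

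$$\liminf_{N\to\infty}\Pr\nolimits_q\{\bar\delta\le\alpha_N\}>0\qquad\text{and}\qquad \mathrm E_q[C]=o(\ell_d(\Lambda_N))$$

*hold has $\mu$-measure zero. In particular, they cannot both hold for every $q\in\mathcal Q$.*

## 5 An Example with a Hard Switching Surface

Let $d\ge2$ and $D=d-1$. To prove Lemma 5, we need about $k^D$ functions in $H$ that remain independent on the switching surface at scale $e^{-O(k)}$. Ordinary polynomials of degree $k$ in $D$ variables lose a factor $\log k$ in the exponent, since their norms in (2) grow like $\sqrt{k!}$. We construct a surface on which such polynomials are restrictions of functions with much smaller norms.

**Proposition 1.** *There are entire functions $\psi_0,\psi_1,\dots$ on $\mathbb C^d$ with real coefficients such that*

$$\psi_{j+d}=\psi_j+2^{-j-5}\psi_{j+1}^2,\qquad|\psi_j(z)|\le e^{\|z\|}\qquad(j\ge0).\tag{5}$$

*Moreover, $\psi_i(z)=z_i+O(\|z\|^2)$ for $0\le i\le D$, and $|\psi_0(z)-z_0|<1/10$ for $\|z\|\le1$.*

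With $u_j=2^{-j}\psi_j$, the recurrence reads $u_{j+d}=2^{-d}(u_j+u_{j+1}^2/8)$. For $d=2$, this is a Hénon map. The example has two recourse decisions, with costs $0$ and $e^{-|\xi|^2/2}\psi_0(\xi)$, so its switching surface is $\{\psi_0=0\}$.

On this surface, the recurrence keeps doubling the degree of $\psi_j$ as a polynomial in $(\psi_1,\dots,\psi_D)$, while the growth bound in (5) stays fixed. Binary expansion then reaches degree $k$ with only $O(\log k)$ factors.

Specifically, let $I_k=\{m\in\mathbb N_0^D:|m|<k\}$ and $n_k=|I_k|$, so that $k^D/D!\le n_k\le k^D$. For $m\in I_k$, write $m_i=\sum_t e_{it}2^t$ with $e_{it}\in\{0,1\}$, and set

$$\Psi_m=\prod_{i=1}^D\prod_{t\ge0}\psi_{i+tD}^{\,e_{it}} .$$

**Proposition 2.** *(a) For each $k\ge1$, there are real zeros $z^l$, $l\in I_k$, of $\psi_0$ with $\|z^l\|\le1/2$ and*

$$\big|\det[\Psi_m(z^l)]_{m,l\in I_k}\big|\ge e^{-Akn_k}.$$

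*(b) For $m\in I_k$, we have $|\Psi_m(z)|\le e^k$ when $\|z\|\le1$. For each chart, the function $h_m(\xi)=e^{-|\xi|^2/2}\Psi_m(T^{-1}\xi)$ satisfies $\|h_m\|_H\le e^{Ak}$.*

*The constants do not depend on $k$ or $m$.*

When the surface is perturbed, the determinant in (a) changes holomorphically. Appendix E uses this to show that a bound of the same form holds for the surfaces of a GP sample path.

## 6 Conclusion

For discrete two-stage OvS with Gaussian correlation and scenarios with a density on a box, we have shown that the optimal budget for closing $N$ second-stage optimality gaps has order $(\log N)^{d-1}$, or $\log\log N$ when $d=1$. A polynomially small tolerance does not lower this order.

The results count noise-free runs in exact arithmetic, and the constants depend on the instance. They concern the decisions rather than the estimation of their cost, and the upper bound is for Algorithm 1 rather than the expected improvement rule of [1]. Unbounded scenario distributions and estimated correlation parameters are left for future research.

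## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ \alpha,\ \Lambda$ | number of scenarios, tolerance, and $\min\{N,1/\alpha\}$ |
| $C,\ \bar\delta$ | number of runs and average second-stage optimality gap |
| $K,\ H,\ s_P$ | Gaussian correlation in $\xi$, its RKHS, and the kriging standard deviation |
| $(T,a),\ \Gamma$ | chart and the piece of switching surface in it |
| $\psi_j,\ \Psi_m$ | solutions of (5) and their products |

## Appendix B. Proof of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Let $v=\dim V$, and let $b\le1$ be the maximal distance. If $v=0$, then $b=1$ and Hadamard's inequality suffices.

Otherwise, projecting onto $V$ writes the Gram matrix as a matrix of rank at most $v$ plus a positive semidefinite matrix of trace at most $nb^2$. Its $v$ largest eigenvalues sum to at most $n$. By Weyl's inequality, the others sum to at most $nb^2$. The arithmetic–geometric mean inequality bounds the determinant by

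$$\Big(\frac nv\Big)^v\Big(\frac n{n-v}\Big)^{n-v}b^{2(n-v)}\le2^nb^n.\qquad\square$$

*Proof of Lemma 2.* We use the Weierstrass division theorem with bounds [18, Theorem 6.1.1]. Suppose $F$ is holomorphic near $0\in\mathbb C^d$ and $F(z_0,0)$ vanishes to finite order $\nu$ at $z_0=0$. Then there is a polydisc $\Delta$ centered at $0$ on which every bounded holomorphic $h$ is uniquely

$$h=Fu+\sum_{i<\nu}a_i(z')z_0^i,\qquad z'=(z_1,\dots,z_{d-1}),$$

with $u$ and $a_i$ holomorphic and $\sup_\Delta|u|\le A\sup_\Delta|h|$. By Cauchy's estimate, the $a_i$ satisfy the same type of bound.

Fix $p\in\Xi$ with $f(p)=0$. The lowest-order homogeneous part of $f$ at $p$ is nonzero in some real direction. Choose real orthonormal coordinates centered at $p$ with this direction as the $z_0$-axis, and apply the theorem to $F=f^5$.

Let $\|h\|_H\le1$. The Taylor coefficients of the $a_i$ of total degree below $k$ are $O(k^{d-1})$ bounded linear functionals of $h$. If they all vanish, the Schwarz lemma along rays gives $|a_i|\le A2^{-k}$ on $\Delta/2$. Hence

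$$|h|\le A(|f|^5+2^{-k})\quad\text{on }\Delta/2 .$$

Near a point with $f(p)\ne0$, this inequality holds without any condition on $h$ beyond $\|h\|_H\le1$. Cover $\Xi$ by finitely many of these neighborhoods. Let $V_k$ be spanned by the representers of the real and imaginary parts of all the functionals. Part (a) follows from

$$\operatorname{dist}(K_\xi,V_k)=\sup\{|h(\xi)|:h\perp V_k,\ \|h\|_H\le1\}.$$

For (b), the Weierstrass preparation theorem writes $f$ near a zero as a nonvanishing function times a monic polynomial in $z_0$, of some degree $\nu$. Such a polynomial has modulus at most $t$ on a real set of length at most $2\nu t^{1/\nu}$. Integrate over $z'$, use a finite cover, and use the upper bound on the density. $\square$

*Proof of Lemma 3.* Let $\varepsilon_i=2^{-2^i}$, and consider the indices with $\varepsilon_i^2<s_t\le\varepsilon_i$. At these points $|f(p_t)|\le B\varepsilon_i$. Lemma 2 with $k=5\cdot2^i$ gives a subspace $V$ of dimension $O(2^{i(d-1)})$ within distance $A\varepsilon_i^5$ of each $K_{p_t}$.

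Suppose there are $n=2\dim V+2$ such indices. Their Gram determinant is the product of the squared distances of each $K_{p_t}$ from the span of its predecessors among them. It is therefore at least $\varepsilon_i^{4n}$. Lemma 1 then gives $\varepsilon_i^4\le2A\varepsilon_i^5$, which fails for all $i$ from some $i_0$ on. So for $i\ge i_0$, there are $O(2^{i(d-1)})$ such indices.

Points with $s_t>\varepsilon_{i_0}$ are more than $\varepsilon_{i_0}$ apart, so their number is bounded. Summing over $i$ with $2^i<\log_2(1/\varepsilon)$ gives $O(\ell_d(1/\varepsilon))$. $\square$

## Appendix C. Proof of Theorem 1

A nonzero analytic function vanishes at $\xi_1$ with probability zero. Hence, almost surely, Step (1) keeps exactly one decision for each distinct cost function $q_x(y,\cdot)$.

**Correctness.** Let $\bar s=\max_js_P(\xi_j)$. By (4), $|\widehat G-\bar G|\le M\bar s$. Step (2) stops after at most $N$ additions, and its stopping condition then implies that $\widehat x$ minimizes $\bar G$. In Step (3)(a), inequality (4) gives $\delta_j\le\max\{0,2Ms_P(\xi_j)-\widehat\gamma_j\}\le\alpha$. In Step (3)(b), $\delta_j=0$.

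Each added scenario costs a bounded number of runs, so it remains to count additions. Note that changing every entry of a list by at most $e$ changes its margin by at most $2e$.

**Step (2).** If $|\mathcal X|=1$, there are no additions. Otherwise, let $\gamma>0$ be the margin of $(G(x))_x$. By Chebyshev's inequality, the margin of $\bar G$ is below $\gamma/2$ with probability $O(1/N)$. This event contributes $O(1)$ expected additions.

Outside it, an addition requires $\gamma/2-2M\bar s<2M\bar s$. The added scenarios are therefore more than $\gamma/(8M)$ apart, and their number is bounded.

**Step (3).** Let $f_x\not\equiv0$ be the product of the differences of all pairs of distinct cost functions at $x$, with $f_x=1$ if there is no such pair. Let $\gamma_j$ be the true margin of the retained decisions at $(\widehat x,\xi_j)$. If $\xi_j$ is added, then

$$4Ms_P(\xi_j)>\gamma_j+\alpha .$$

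One factor of $f_{\widehat x}(\xi_j)$ has modulus $\gamma_j$, and the others are at most $2M$. Thus $|f_{\widehat x}(\xi_j)|\le Bs_P(\xi_j)$ for a constant $B$, and Lemma 3 applies to the added scenarios.

If $\alpha\ge1/N$, every addition has $s_P(\xi_j)>\alpha/(4M)$. Hence there are $O(\ell_d(1/\alpha))$ additions.

If $\alpha<1/N$, let $r$ be the largest exponent that Lemma 2(b) gives for the $f_x$. There are $O(\ell_d(N))$ additions with $s_P(\xi_j)>N^{-r}$. Every other addition has $\min_x|f_x(\xi_j)|\le BN^{-r}$. By Lemma 2(b), the expected number of scenarios with this property is $O(1)$. $\square$

## Appendix D. Proof of Propositions 1 and 2

*Proof of Proposition 1.* For a multiple $n$ of $d$, set $\psi^{(n)}_{n+i}=z_i$ for $0\le i\le D$. Solve the recurrence backwards:

$$\psi^{(n)}_j=\psi^{(n)}_{j+d}-2^{-j-5}\big(\psi^{(n)}_{j+1}\big)^2,\qquad 0\le j<n .$$

Put $b_j=2^{j+3}\big(\exp(2^{-j-3}\|z\|)-1\big)$. Then $b_j\ge\|z\|$ and $b_j=b_{j+1}+2^{-j-5}b_{j+1}^2$. Downward induction gives

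$$\max_{0\le i\le D}|\psi^{(n)}_{j+i}|\le b_j\le b_0=8(e^{\|z\|/8}-1)\le e^{\|z\|}.$$

Telescoping gives $|\psi_i^{(n)}-z_i|\le b_0^2/16$ for $0\le i\le D$. This bound is $O(\|z\|^2)$ near $0$, and it is below $0.08$ for $\|z\|\le1$. By Montel's theorem and a diagonal argument, all $\psi_j^{(n)}$ converge locally uniformly along a subsequence. The limits have the stated properties. $\square$

*Proof of Proposition 2.* (a) Define polynomials in $w\in\mathbb C^D$ by $\pi_0=0$, $\pi_i=w_i$ for $1\le i\le D$, and

$$\pi_{j+D}=\pi_{j-1}+2^{-j-4}\pi_j^2\qquad(j\ge1).$$

By (5), at a zero of $\psi_0$ we have $\psi_j=\pi_j(w)$ with $w=(\psi_1,\dots,\psi_D)$. For $j=i+tD$ with $1\le i\le D$, we claim that

$$\pi_j=\beta_jw_i^{2^t}+\text{terms of lower total degree}.$$

This follows by induction on $j$, since $\pi_{j-1}$ has degree at most $2^t$. The induction also gives $\beta_i=1$ and $\beta_{j+D}=2^{-j-4}\beta_j^2$. Therefore

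$$2^{-t}\log_2(1/\beta_{i+tD})\le\sum_{u\ge0}\frac{(u+1)D+4}{2^{u+1}}=2D+4 .$$

On $\{\psi_0=0\}$, it follows that $\Psi_m$ equals $\kappa_mw^m$ plus terms of lower total degree, where $\kappa_m\ge2^{-(2D+4)k}$.

The map $(\psi_0,\dots,\psi_D)$ is a real local diffeomorphism at $0$. Hence there is $\theta\in(0,1)$, independent of $k$, such that each $l\in I_k$ has a real zero $z^l$ of $\psi_0$ with $\|z^l\|\le1/2$ and $w=\theta l/k$.

By triangular row operations, we may replace the row of $\Psi_m$ by the values of

$$\kappa_m\prod_{i=1}^D\prod_{0\le u<m_i}(w_i-\theta u/k).$$

This polynomial vanishes at $\theta l/k$ unless $l\ge m$ coordinatewise. The resulting matrix is triangular, so

$$\big|\det[\Psi_m(z^l)]\big|=\prod_{m\in I_k}\kappa_m(\theta/k)^{|m|}m!\ \ge\ \big(2^{-(2D+4)}\theta e^{-D}\big)^{kn_k}.$$

Here we used $k^{m_i}/m_i!\le e^k$.

(b) The number $\nu$ of factors in $\Psi_m$ is at most $\min\{k,D(1+\log_2k)\}$, and $|\Psi_m(z)|\le e^{\nu\|z\|}$ by (5). This gives the first claim. It also gives $|\Psi_m(T^{-1}z)|\le e^{A\nu(1+|z|)}$. The integral in (2) then yields $\|h_m\|_H\le e^{O(1+\nu^2)}\le e^{O(k)}$. $\square$

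## Appendix E. Proof of Lemmas 4 and 5

We use a standard fact about sequential designs [17]. Given the observations of $q_x(\cdot,p)$ for $p\in P$, the process $q_x$ is Gaussian with the usual kriging covariance. In particular, $q_x(y,\xi)-q_x(y',\xi)$ has conditional standard deviation $\sigma s_P(\xi)$.

*Proof of Lemma 4.* Almost surely, no two cost functions coincide. The minimizer is then unique on a dense open subset of $\Xi$. On $\mathcal E_x$, two different decisions are each uniquely optimal on some nonempty open set. Thus some interior segment with rational endpoints contains a point $p$ at which the minimum is tied.

Bulinskaya's lemma [19, Proposition 6.11] states that a $C^1$ random map from a compact interval to $\mathbb R^2$, whose values have uniformly bounded densities, almost surely misses $0$. We apply it on each rational segment to two cost differences among three decisions, and to one cost difference and its derivative. These Gaussian pairs are stationary and nondegenerate. Hence exactly two decisions $y,y'$ are optimal at $p$, and the corresponding $g$ has $\nabla g(p)\ne0$.

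Choose an invertible matrix $L$ with $\nabla g(p)\cdot Lz=z_0$. Put $Tz=p+\varepsilon Lz$ and $a=\varepsilon$. Then $\|g-\lambda\|_*=O(\varepsilon)$, so the conditions for an active patch hold for small $\varepsilon$. They persist under a small perturbation that makes $(T,a)$ rational. $\square$

For Lemma 5, we need to compare a superharmonic function at a random real point with its value at the origin.

**Lemma 6.** *Let $U\ge0$ be superharmonic on the disc $\{|t|<R\}$, with $R\ge2$. Let $t$ be a random variable on $[0,1]$ with density at most $b$. For an absolute constant $A$,*

$$\mathrm E\,U(t)\le\Big(1+A\frac{\log(2b)}{\log R}\Big)U(0).$$

*Proof.* Note that $b\ge1$. By the Riesz decomposition [20], $U$ is a nonnegative harmonic function plus a positive mixture of the Green functions

$$\mathcal G(t,w)=\log\frac{|R^2-\bar wt|}{R|t-w|},\qquad |w|<R .$$

It suffices to treat each part. The harmonic part, and $\mathcal G(\cdot,w)$ for $|w|\ge\sqrt R$, are nonnegative and harmonic on $\{|t|<\sqrt R\}$. For them, Harnack's inequality gives the factor $1+2/(\sqrt R-1)\le1+4/\log R$.

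For $0<|w|<\sqrt R$, we have $\mathcal G(0,w)\ge\frac12\log R$ and

$$\mathcal G(t,w)-\mathcal G(0,w)\le\log2+\log(1+|t-w|^{-1}).$$

By Jensen's inequality, the last term has expectation at most

$$2\log\big(1+\mathrm E|t-w|^{-1/2}\big)\le2\log(1+3b).$$

This proves the claim for such $w$. The case $w=0$ is trivial because $\mathcal G(0,0)=\infty$. $\square$

*Proof of Lemma 5 for $d\ge2$.* We proceed in three steps.

**Step 1: the determinant as a function of the surface.** Let $\mathcal O$ be the set of entire $g$, with complex coefficients allowed, such that $\|g-\lambda\|_*<1$. Write the points of Proposition 2 as $z^l=(z_0^l,z'^{\,l})$.

For $g\in\mathcal O$, Rouché's theorem gives a unique zero $\omega_l(g)$ of $z_0\mapsto g(T(z_0,z'^{\,l}))$ in the unit disc. The argument principle and integration by parts give

$$\omega_l(g)=-\frac1{2\pi i}\oint_{|z_0|=1}\operatorname{Log}\frac{g(T(z_0,z'^{\,l}))}{az_0}\,dz_0 .$$

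Thus $\omega_l$ is continuous in $\|\cdot\|_*$ and holomorphic along complex lines in $\mathcal O$. Define

$$W_k(g)=\det\big[\Psi_m(\omega_l(g),z'^{\,l})\big]_{m,l\in I_k},\qquad U_k(g)=d-\frac{\log|W_k(g)|}{kn_k}.$$

Proposition 2(b) gives $|W_k|\le(n_ke^k)^{n_k}\le e^{dkn_k}$, so $U_k\ge0$. On any complex disc in $\mathcal O$, the function $U_k$ is superharmonic or identically $+\infty$.

Let $g_0=a\psi_0\circ T^{-1}$. It fits the chart by Proposition 1, and $\omega_l(g_0)=z_0^l$. Hence $\sup_kU_k(g_0)<\infty$ by Proposition 2(a).

**Step 2: transfer to a random surface.** We show that, for $g$ with law (3),

$$\lim_{u\to\infty}\ \sup_k\ \Pr\{g\text{ fits},\ U_k(g)>u\}=0.\tag{6}$$

The function $g_0$ has exponential type, so the sum in (2) is finite for it. Let $v$ have law (3). By the Cameron–Martin theorem [21], the laws of $v$ and $g_0+v$ are equivalent. By absolute continuity, it suffices to prove (6) with $g_0+v$ in place of $g$.

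Write $v=v_{\rm low}+\sum_{j\ge J}v_j$. Here $v_{\rm low}$ contains the terms of degree below $2^J$, and $v_j$ contains those of degree in $[2^j,2^{j+1})$. Let $\zeta^{(j)}$ be the vector of normal variables in $v_j$. Its dimension is at most $r_j=2^{(j+1)d}$, so $\Pr\{|\zeta^{(j)}|>r_j\}\le1/r_j$.

Let $R_0$ bound $|Tz|$ for $\|z\|\le1$. If $|\zeta^{(j)}|\le r_j$, the Cauchy–Schwarz inequality gives

$$\|v_j\|_*\le a^{-1}r_j\Big(\sum_{i\ge2^j}\frac{R_0^{2i}}{i!}\Big)^{1/2}\le e^{-2^j}\tag{7}$$

for all large $j$. Take $J\ge2$ large enough for (7) to hold for all $j\ge J$. Then $\sum_{j\ge J}e^{-2^j}<1/20$. Define the event

$$\Omega=\big\{\|v_{\rm low}\|_*\le1/4,\ \ |\zeta^{(j)}|\le r_j\text{ for all }j\ge J\big\}.$$

If $g_0+v$ fits, then $\|v\|_*<1/5$. Consequently,

$$\Pr\{g_0+v\text{ fits},\ \Omega^c\}\le\sum_{j\ge J}1/r_j .\tag{8}$$

Condition on $\Omega$, which has positive probability. The blocks remain independent. The partial sums $g_j=g_0+v_{\rm low}+\sum_{J\le i<j}v_i$, for $j\ge J$, satisfy $\|g_j-\lambda\|_*\le2/5$.

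The conditional law of $v_{\rm low}$ has a bounded density with respect to the uniform law on a finite-dimensional $\|\cdot\|_*$-ball. Under that uniform law, $v_{\rm low}=te$ with $\|e\|_*=1/4$, where $t\in[0,1]$ is independent of $e$ and has a bounded density. Also $g_0+te\in\mathcal O$ for complex $|t|<2$. Lemma 6 gives

$$\mathrm E[U_k(g_J)\mid\Omega]\le A_J\,U_k(g_0),$$

with $A_J$ independent of $k$.

For $j\ge J$, write $v_j=t_je_j$ with $t_j=|\zeta^{(j)}|/r_j$. By rotational invariance, $t_j$ is independent of $e_j$. Its conditional density is $O(r_j)$, because the chi densities are uniformly bounded. By (7), $\|e_j\|_*\le e^{-2^j}$. Therefore $g_j+te_j\in\mathcal O$ for complex $|t|<e^{2^j}/2$. Lemma 6 now gives

$$\mathrm E[U_k(g_{j+1})\mid\Omega]\le(1+Aj2^{-j})\,\mathrm E[U_k(g_j)\mid\Omega].$$

The product of these factors converges. By the continuity of $W_k$ and Fatou's lemma,

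$$\sup_k\mathrm E[U_k(g_0+v)\mid\Omega]<\infty .$$

Combine Markov's inequality with (8), and let first $u\to\infty$ and then $J\to\infty$. This proves (6).

**Step 3: from the determinant to the kriging uncertainty.** Given $n$, take $k=\lceil(2\,D!\,n)^{1/D}\rceil$, so that $n_k\ge2n$. By (6), outside an event of probability at most $\eta$, an active patch has $|W_k(g)|\ge e^{-Akn_k}$.

The points $\tau_l=T(\omega_l(g),z'^{\,l})$ lie in $\Gamma$. Since $h_m(\tau_l)=\langle h_m,K_{\tau_l}\rangle_H$, Hadamard's inequality gives

$$|W_k(g)|\prod_le^{-|\tau_l|^2/2}=\big|\det[h_m(\tau_l)]\big|\le\prod_m\|h_m\|_H\cdot\det[K(\tau_l,\tau_{l'})]^{1/2}.$$

By Proposition 2(b), the Gram determinant on the right is at least $e^{-Akn_k}$. Apply Lemma 1 with $V=\operatorname{span}\{K_p:p\in P\}$. It yields $\max_ls_P(\tau_l)\ge e^{-Ak}$. Let $\tau$ be the first maximizer. Since $k=O(n^{1/D})$, the claim follows. $\square$

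*Proof of Lemma 5 for $d=1$.* Let $f=(q_x(y,\cdot)-q_x(y',\cdot))/\sigma$. Let $p_1,\dots,p_n$ be the selected points, and put $s_t=s_{\{p_1,\dots,p_t\}}$. Given the past, $f(p_{t+1})$ is normal with standard deviation $s_t(p_{t+1})>0$.

Take $\theta=\eta/4$ and a large constant $L$. With probability at least $1-\eta$, both of the following hold:

- $|f(p_{t+1})|>\theta2^{-t}s_t(p_{t+1})$ for all $0\le t<n$;
- $|f'|\le L$ at all points within distance $1$ of $\Xi$.

Suppose that they hold and the patch is active. Let $\tau$ be the unique point of $\Gamma$, and put $\kappa=\min\{1/2,\theta/(2L)\}$. Then

$$|p_{t+1}-\tau|\ge\kappa2^{-t}s_t(\tau).\tag{9}$$

Indeed, otherwise $s_t(p_{t+1})\ge s_t(\tau)/2$ by the Lipschitz property. This would give $|f(p_{t+1})|\le L|p_{t+1}-\tau|\le\theta2^{-t}s_t(p_{t+1})$, a contradiction.

The function $K(\xi,\tau)\prod_{i\le t}(\xi-p_i)$ vanishes at $p_1,\dots,p_t$. By translation invariance and (2), its norm is at most $\sqrt{t!}\prod_{i\le t}(1+|p_i-\tau|)$. Evaluating it at $\tau$ gives

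$$s_t(\tau)\ge\frac{e^{-S_t}}{\sqrt{t!}},\qquad S_t=\sum_{i\le t}\log\big(1+|p_i-\tau|^{-1}\big).$$

Together with (9), this yields

$$S_{t+1}\le2S_t+\tfrac12\log t!+(t+1)\log2+\log(1/\kappa).$$

Since $S_0=0$, we get $S_n\le A2^n$, and the claim follows. $\square$

## Appendix F. Proof of Theorems 2 and 3

*Proof of Theorem 2.* By a union bound, it suffices to treat the event $\widehat x=x$ for one $x$. We give the procedure all other responses for free, and we drop the subscript $x$.

We also let each run reveal $q(\cdot,p)$ for all decisions. By truncating and padding, we may assume that exactly $n=\lfloor c\,\ell_d(\Lambda)\rfloor$ distinct points are selected, forming a set $P$. If the original procedure has not stopped by then, or returns another $\widehat x$, we assign arbitrary outputs $\widehat y_j$.

By Lemma 4, finitely many patches cover $\mathcal E_x$ up to an arbitrarily small probability. So fix one patch, with decisions $y,y'$, and define

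$$S=\{\text{the patch is active and }\bar\delta\le\alpha\}.$$

We show that $\Pr(S)$ is arbitrarily small when $c$ is small and $\Lambda$ is large.

Let $\mathcal D$ consist of the scenarios, the procedure's randomness, the other responses and all observations. Let $\widetilde q$ be a conditionally independent copy of $q$ given $\mathcal D$. It has the same prior law as $q$. Let $\widetilde S$ be the event $S$ for $\widetilde q$, with the same outputs. Then

$$\Pr(S)^2\le\mathrm E\big[\Pr(S\mid\mathcal D)^2\big]=\Pr(S\cap\widetilde S).\tag{10}$$

Put $r=\Lambda^{-1/(2d+4)}$ and $\widetilde f=\widetilde q(y,\cdot)-\widetilde q(y',\cdot)$, and fix $\eta'>0$. Below, $o(1)$ refers to $\Lambda\to\infty$, uniformly over procedures. Outside an event of probability $\eta'+o(1)$, the following four statements hold whenever the patch is active for $q$.

**(i)** There is $\tau\in\Gamma$, determined by $(q,\mathcal D)$, with $s_P(\tau)\ge r^{1/4}$. This is Lemma 5, provided $c$ is small and $\Lambda$ is large.

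**(ii)** Within distance $r$ of $\tau$, there are balls $B^-,B^+\subset\Xi$ of radius $r/4$ with the following property. Under $q$, decision $y$ beats every other decision by at least $r^2$ on $B^-$, and $y'$ does so on $B^+$.

To see this, center the balls at $\tau\mp(r/2)\nabla g(\tau)/|\nabla g(\tau)|$. The gradient does not vanish on the compact set $\Gamma$, and the remaining decisions are strictly worse on $T([-1,1]^d)$. By Taylor's formula, the statement holds for all points of $\Gamma$ once $r$ is below a positive threshold that depends only on $q$ and the patch.

**(iii)** Every ball of radius $r/4$ in $\Xi$ contains at least $c_1Nr^d$ scenarios, for a constant $c_1>0$.

Each such ball contains a cell of a fixed grid of side $r/(4\sqrt d)$, and $\Xi$ contains $O(r^{-d})$ cells. By Assumption 2 and Chebyshev's inequality, the probability that some cell has fewer than half its expected number of scenarios is $O(r^{-2d}/N)=O(r^4)$.

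**(iv)** The Lipschitz constant of $\widetilde f$ on $\Xi$ is at most $r^{-1/2}-1$. This constant is almost surely finite, and its law is fixed.

Now suppose that $S\cap\widetilde S$ and (i)–(iv) hold. At most $2N\alpha/r^2\le2Nr^{2d+2}$ scenarios have a gap of at least $r^2$ under $q$ or under $\widetilde q$. For large $\Lambda$, this is less than $c_1Nr^d$. Hence there are scenarios $\xi^\pm\in B^\pm$ whose gaps are below $r^2$ under both responses.

By (ii), the procedure returns $y$ at $\xi^-$ and $y'$ at $\xi^+$. The gaps under $\widetilde q$ then give $\widetilde f(\xi^-)<r^2$ and $\widetilde f(\xi^+)>-r^2$. By (iv),

$$|\widetilde f(\tau)|\le r^{1/2}.$$

However, given $(q,\mathcal D)$, the variable $\widetilde f(\tau)$ is normal with standard deviation $\sigma s_P(\tau)\ge\sigma r^{1/4}$. The last inequality therefore has conditional probability $O(r^{1/4})$. By (10), $\Pr(S)^2\le\eta'+o(1)$, which completes the proof. $\square$

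*Proof of Theorem 3.* Let $q^*$ be the GP response of Theorem 2. Let $\mu$ be the law of

$$q_x(y,\xi)=e^{-3|\xi|^2/8}q_x^*(y,\xi/2)=e^{-|\xi|^2/2}\sum_m2^{-|m|}\zeta_{x,m}(y)\frac{\xi^m}{\sqrt{m!}},$$

where the vectors $\zeta_{x,m}$ are independent $N(0,\rho_x)$. We have

$$\|q_x\|_{\mathcal H_x}^2=\sum_m4^{-|m|}\zeta_{x,m}^\top\rho_x^{-1}\zeta_{x,m}<\infty\quad\text{almost surely}.$$

So $\mu$ is a Gaussian measure on $\bigoplus_x\mathcal H_x$. Its covariance is injective, and hence it charges every nonempty open set [21].

The conditions $\|q_x\|_{\mathcal H_x}<M$, the conditions $\mathcal E_x$, and uniqueness of the first-stage minimizer are all open. They can also be met together. At each $x$, give two decisions the costs $\pm h$ and the others cost $0$, where $h\in H$ is small and changes sign in $\Xi$. Then break any first-stage tie by adding a small positive member of $H$ to all costs at every $x$ but one minimizer. Hence $\mu(\mathcal Q_0)>0$.

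A procedure for $q$ with scenarios $\xi_j$ is a procedure for $q^*$ with scenarios $\xi_j/2\in\Xi/2$. The number of runs and the events $\mathcal E_x$ are unchanged, and each second-stage gap is multiplied by at most $\max_\Xi e^{3|\xi|^2/8}$. This constant factor does not change the order of $\ell_d(\Lambda_N)$. By Theorem 2, for every $\eta>0$ there is $c>0$ such that

$$\int_{\mathcal Q_0}\Pr\nolimits_q\{C\le c\,\ell_d(\Lambda_N),\ \bar\delta\le\alpha_N\}\,d\mu(q)\le\eta\quad\text{for all large }N .$$

Let $\mathcal A$ be the set in the theorem, and let $p(q)=\liminf_N\Pr_q\{\bar\delta\le\alpha_N\}$. For $q\in\mathcal A$, Markov's inequality shows that the integrand has limit inferior $p(q)>0$. Fatou's lemma gives $\int_{\mathcal A}p\,d\mu\le\eta$. Since $\eta$ is arbitrary, $\mu(\mathcal A)=0$. $\square$
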